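# A Randomized Maximum-Flow Algorithm for Real Capacities Using Õ(n) Working Space and Õ(n²) Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical maximum-flow algorithms store a flow value for every edge. We describe a method that stores information about only Õ(n) edges of an n-vertex network and reads the others from the input as needed. For a directed network with no parallel edges and arbitrary positive real capacities, given in read-only memory, it finds an exact maximum flow using Õ(n) words of working space and, with high probability, Õ(n²) arithmetic operations. With n processors it takes Õ(n) time in the same space. The answer is always correct, and the bounds do not depend on the capacities. On dense networks this improves the sequential time, the parallel time, and the working space of the Goldberg–Tarjan algorithm, each by a factor of n up to logarithms. The same bounds hold for minimum-cost circulation with real capacities and polynomially bounded integer costs.

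Key Words and Phrases: Maximum-flow problem, parallel algorithms, space-bounded computation, strongly polynomial algorithms

## 1. Introduction

Three resources matter in computing a maximum flow: sequential time, parallel time, and storage. For a network with n vertices and m edges, Goldberg and Tarjan [10] obtained sequential time O(nm log(n²/m)), and parallel time O(n² log n) with n processors and O(m) space. These bounds are *strongly polynomial*, by which we mean that they count arithmetic operations and stored numbers and are independent of the capacities. Table I lists bounds of this kind. The notation Õ hides a fixed power of log n.

TABLE I. BOUNDS THAT ARE INDEPENDENT OF THE CAPACITIES

| No. | Source | Sequential time | Parallel time | Working space |
|---|---|---|---|---|
| 1 | Shiloach and Vishkin [19] | O(n³) | O(n² log n) | Ω(m) |
| 2 | Goldberg and Tarjan [10] | O(nm log(n²/m)) | O(n² log n) | Θ(m) |
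| 3 | Cheriyan, Hagerup, and Mehlhorn [7] | O(n³/log n) | | Ω(m) |
| 4 | King, Rao, and Tarjan [16]; Orlin [17] | O(nm) | | Ω(m) |
| 5 | Karczmarz and Pilarski [13] (randomized) | Õ(nm) | Õ(m) | Ω(m) |
| 6 | This paper (randomized) | Õ(n²) | Õ(n) | Õ(n) |

Dadush, Orlin, Sidford, and Végh [8] improve on algorithm 4 for networks with few capacitated edges or small treewidth. For integer capacities of moderate size, much faster methods exist. Chen et al. [6] achieve almost-linear time, Wice [21] achieves near-linear expected time, and van den Brand et al. [4] achieve parallel time Õ(√n). These methods also keep data for every edge. Van den Brand, Song, and Weng [5] run an interior-point method in subquadratic space, roughly n^{3/2} words. The bounds in [4–6, 21] all depend on the size of the capacities.

We reduce the working space to Õ(n) while also improving the time bounds of algorithms 1–5 on all but very sparse networks. The precise statement is Theorem 6.2. We gain nothing when m = Õ(n), and we have not tried to reduce the large logarithmic factors.

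Our model is a random-access machine with unit-cost arithmetic and comparisons, or a concurrent-read, exclusive-write parallel machine of the same kind. The input is read-only and lists the edges incident to each vertex. The output is write-only. The graph has no loops or parallel edges, although opposite edges are allowed. We do not pack data into long numbers.

The algorithm moves a vector of vertex prices against a sparse system of *springs*. The flow on an edge is inferred from a recent copy of the prices. The difficulty is to know, without storing anything about an edge, that the inferred flow is still appropriate. We do this by giving each vertex a few probability distributions. If the distributions at the two ends of an edge overlap, then a short path of springs joins the ends and controls their price difference. If they do not overlap, a new spring on the edge increases an entropy. As a result, only Õ(n) edge lists are read in the whole computation.

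Several ingredients come from earlier work:

- The analysis of price moves resembles that of the online Newton method [11].
- Discarding springs and counting the survivors by a determinant follows the cutting-plane method of Atkinson and Vaidya [1].
- Averaging distributions comes from the cut-matching game [15], and the entropy potential from [14].
- We use contraction in the manner of Tardos [20], the sketch of Indyk [12], the merging scheme of Bentley and Saxe [3], and the isolation method of Fenner, Gurjar, and Thierauf [9].

The only substantial subroutine is the linear-system solver of Peng and Spielman [18].

Section 2 gives a generic algorithm for finding optimal prices, and Section 3 analyzes it. Section 4 supplies its data structure. Section 5 bounds time and space. Section 6 turns prices into a flow, and Section 7 discusses what remains open.

## 2. A Generic Algorithm

We work with a minimum-cost problem. Each edge e = (u, v) has a real capacity $c_e>0$ and an integer cost $a_e$ of magnitude $n^{O(1)}$. Let $b_e$ be the vector with +1 at u, −1 at v, and zeros elsewhere. Given a real vector d, a *flow* is a vector f satisfying

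$$0\le f_e\le c_e\ \text{ for all } e,\qquad d+\sum_e f_eb_e=0 .$$

We assume that a flow exists. A flow is *optimal* if it minimizes $\sum_e a_ef_e$. For the maximum-flow problem, take d = 0 and zero costs, and add an edge from the sink to the source with cost −1 and capacity exceeding the sum of the others. Every vertex then has at most 2n incident edges. Throughout, n exceeds a suitable constant.

Given *prices* $y\in\mathbb R^V$, the *tension* of e is $x_e=\langle b_e,y\rangle-a_e$. The edge is *tight* if $x_e=0$. A flow *conforms* to y if $f_e=c_e$ whenever $x_e>0$ and $f_e=0$ whenever $x_e<0$. We call y *optimal* if some flow conforms to it. In that case, by complementary slackness, the conforming flows are exactly the optimal flows. An edge is *free* if $0<f_e<c_e$ in some optimal flow.

LEMMA 2.1. *There are prices $y^*$, with tensions $x^*$, and a conforming flow $f^*$ such that $x_e^*=0$ on free edges and $|x_e^*|\ge1/n$ on all other edges. Moreover, $\|y^*\|_2\le A$, where $A=n^2(1+\max_e|a_e|)$.*

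PROOF. By averaging, choose an optimal $f^*$ that is strictly between its bounds on every free edge. Its residual graph has no negative cycle. A simple residual cycle through a nonfree edge has cost at least 1, because a small augmentation around a zero-cost cycle would show that edge to be free. Lowering the residual cost of each nonfree edge by 1/n therefore creates no negative cycle. Let $y_v^*$ be the least modified cost of a residual walk starting at v. Then $y_u^*-y_v^*$ is at most the modified cost of each residual edge (u, v), which gives the claims about tensions. Also $|y_v^*|\le A/n$. □

We fix $y^*$ and $f^*$ for the analysis. Put $\lambda=\lceil\log_2 n\rceil$ and

$$\Lambda=\lambda^2,\quad \varepsilon=\lambda^{-3},\quad \gamma=\lambda^{-5},\quad \beta=\varepsilon^2/\Lambda^3=\lambda^{-12},\quad \theta=16/\Lambda,\quad T=n\lambda^{17}\le n^2 .$$

Let δ be the largest power of two that is at most $n^{-6}$, and let $\ell_{\max}$ be the smallest power of two that is at least $n^3A$. The O(λ) powers of two from δ to $\ell_{\max}$ are the *scales*.

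**Springs and moves.** The algorithm *contracts* certain tight edges and keeps them tight afterward. The components formed by contracted edges are *clusters*. An edge is *internal* if its ends lie in one cluster and *external* otherwise. Let W be the space of vectors that are constant on each cluster.

A *spring* consists of an edge e, a scale ℓ, a *width* w = Λℓ, a fixed number α called its *anchor*, and a variable number r called its *mark*. A spring is *active* from its creation until it is *retired*. Define

$$L=A^{-2}I+\sum_{\text{active springs}} b_eb_e^{\mathsf T}/w^2,\qquad \|z\|_L^2=z^{\mathsf T}Lz,$$

$$\|p\|_*=\max\{\langle p,z\rangle: z\in W,\ \|z\|_L\le1\},\qquad R_e=\|b_e\|_*^2 .$$

The procedure *move*(p) adds to y the unique Δ ∈ W such that $\langle L\Delta,z\rangle=\langle p,z\rangle$ for all z ∈ W. The *length* of the move is $\|\Delta\|_L=\|p\|_*$. The move changes $x_e$ by at most $\sqrt{R_e}$ times its length, and *move*$(tb_e)$ changes $x_e$ by exactly $tR_e$. Always $\sqrt{R_e}\le2A$. If e carries an active spring of width w, then $\sqrt{R_e}\le w$.

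**Records.** Each edge has a *record*, consisting of an earlier value $\tilde x_e$ of its tension and a scale $\ell_e$. Records will be represented implicitly. If $\tilde x_e>0$, put $\sigma_e=1$ and $f_e=c_e$. Otherwise put $\sigma_e=-1$ and $f_e=0$. An edge is *doubtful* if it is external and $|\tilde x_e|\le\ell_e$. Let

$$g=d+\sum_e f_eb_e,\qquad Z=\sum_{e\text{ doubtful}}c_e\ell_e .$$

The algorithm starts with y = 0, no springs, and no contracted or selected edge. It repeatedly performs the first applicable operation in Figure 1. After each operation it retires every active spring with $|x_e-\alpha|\ge w$. It gives up after T operations.

---

***Pull.*** *Applicability:* An edge e is selected.

*Action:* Perform *move*$(-t\,\mathrm{sign}(x_e)\,b_e)$ with $t=\min(|x_e|/R_e,\ \gamma/\sqrt{R_e})$. If now $x_e=0$, contract e and cancel the selection.

***Adjust.*** *Applicability:* Some active spring has $|x_e-r|\ge\varepsilon\ell$.

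*Action:* For one such spring, let $\kappa=\mathrm{sign}(x_e-r)$. Add κεℓ to r and perform *move*$(-\kappa\beta b_e/(\varepsilon\ell))$.

***Advance.*** *Applicability:* Always.

*Action:*

1. Update the records.
2. If Z = 0 and $\|g\|_*=0$, return y.
3. Perform *move*(−ηg) with $\eta=\min(\theta/Z,\ \gamma/\|g\|_*)$, where a quotient with denominator zero is infinite.
4. *Draw* at most one doubtful edge, choosing e with probability $\eta c_e\ell_e/\theta$. If none is drawn, end the operation.
5. Let ℓ be the least power of two with $\ell\ge\ell_e/2$ and $\ell^2\ge R_e$. Put w = Λℓ and perform *move*$(4\sigma_eb_e/w)$.
6. If $\ell_e=\delta$, select e. Otherwise create a spring of scale ℓ on e, with anchor and mark equal to the current $x_e$. The spring is a *link* if $\ell=\ell_e/2$ and a *brace* otherwise.

FIG. 1. The basic operations.

---

The moves of one operation have total length at most 1. The update in step 1 is randomized and may *fail*, with probability at most $n^{-4}$ given the past. We require the following two conditions until the first failure.

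**(R1)** After each update, every edge satisfies $|x_e-\tilde x_e|\le\ell_e/4$ and $\sqrt{R_e}\le2\lambda^4\ell_e$.

**(R2)** At all times, the number of links created is $O(n\lambda^2+\lambda D)$, where D is the number of springs retired.

Section 4 gives an update procedure with these properties.

## 3. Correctness and Termination

We analyze the *sound part* of an execution. It ends just before the first advance whose update fails, just after the first advance that selects a nonfree edge, or when the algorithm stops, whichever comes first. In the sound part, all contracted edges are tight for both y and $y^*$. Hence $y^*-y\in W$, and $x_e=x_e^*$ on internal edges.

Write $\chi_e=1$ if $\sigma_ex_e^*<0$ and $\chi_e=0$ otherwise. A prime denotes a value just after the move under discussion. Since $f^*$ is a flow that conforms to $y^*$,

$$\langle g,y-y^*\rangle=\sum_{e\text{ external}}(f_e-f_e^*)(x_e-x_e^*)=\sum_{e\text{ external}}\big[(f_e-f_e^*)x_e+c_e|x_e^*|\chi_e\big].\tag{1}$$

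THEOREM 3.1. *If the algorithm returns y in the sound part, then y is optimal and all its tight edges are free.*

PROOF. No edge is doubtful, so (R1) gives $\sigma_ex_e>0$ on external edges. Every term on the right of (1) is then nonnegative, and it is positive unless $f_e=f_e^*$. The left side is zero because $\|g\|_*=0$. Thus $f^*$ conforms to y on external edges, none of which is tight. On internal edges $x_e=x_e^*$. □

To bound the number of operations, we count four things in the sound part:

- K, the number of edges drawn;
- D, the number of springs retired;
- Q, the number of adjustments;
- F, the number of moves of length γ made in a pull or in step 3.

An advance that does not return either makes such a move or draws an edge with probability 1. A pull either makes such a move or contracts an edge. The sound part therefore has at most Q + F + K + n operations.

LEMMA 3.2. $K=O(n\lambda^5+\lambda D)$.

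PROOF. List the N braces active at the end in order of creation. Let $L_j$ be $A^{-2}I$ plus the terms of the first j of them. When the jth was created, on edge e, we had $L\succeq L_{j-1}$. Hence $b_e^{\mathsf T}L_{j-1}^{-1}b_e\ge R_e>\ell^2/4$, and

$$\det L_j=\det L_{j-1}\,\big(1+b_e^{\mathsf T}L_{j-1}^{-1}b_e/w^2\big)\ge\det L_{j-1}\,\big(1+1/(4\Lambda^2)\big).$$

All eigenvalues of these matrices lie between $A^{-2}$ and $1+2T/\delta^2$. Thus $N=O(\Lambda^2n\lambda)=O(n\lambda^5)$. Each draw produces a brace, a link, or a selection. There are at most N + D braces and at most n selections, and (R2) bounds the links. □

Define the *gain* of *move*(p) to be $\langle p,y^*-y'\rangle+\frac12\|\Delta\|_L^2$. We bound the total gain from above and then from below.

First observe that step 3 changes $x_e$ by at most $\gamma\sqrt{R_e}\le2\ell_e/\lambda$. After that step, therefore,

$$|x_e'-\tilde x_e|\le\ell_e/2\quad\text{for every } e.\tag{2}$$

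A drawn edge thus has tension of magnitude at most $3\ell_e/2\le3\ell$ before step 5. That step changes the tension by at most $4R_e/w\le\ell$. So after step 5,

$$|x_e'|\le4w/\Lambda.\tag{3}$$

In particular, every anchor satisfies $|\alpha|\le4w/\Lambda$.

LEMMA 3.3. *The total gain is at most*

$$\frac12-\frac D2+\sum_{\text{springs}}\Big(\frac{2|x_e^*|}{w}+\frac8\Lambda\Big).$$

PROOF. Since $y^*-y'\in W$, the gain of a move equals

$$\langle L\Delta,y^*-y'\rangle+\tfrac12\|\Delta\|_L^2=\tfrac12\|y^*-y\|_L^2-\tfrac12\|y^*-y'\|_L^2.\tag{4}$$

We sum (4) separately for each term of L. The term $A^{-2}I$ contributes at most 1/2. For a spring, let α + z be its tension at retirement, or at the end if it is still active. Its contribution telescopes to

$$\frac{(x_e^*-\alpha)^2-(x_e^*-\alpha-z)^2}{2w^2}=\frac{z(x_e^*-\alpha)}{w^2}-\frac{z^2}{2w^2}.$$

One operation changes the tension of an active spring by at most w, so |z| ≤ 2w. For a retired spring, |z| ≥ w. The bound on |α| completes the proof. □

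The next lemma is a form of the classical upcrossing argument.

LEMMA 3.4. *If a spring is adjusted q times, the total gain of these moves is at least $\beta q/4-(|x_e^*|/w+2)/\Lambda$.*

PROOF. Put s = εℓ. The mark walks on the grid α + sℤ and stays within w of α. Consider an adjustment in direction κ, and let z be the midpoint of the grid interval that the mark crosses. Before the move, $\kappa(x_e-z)\ge s/2$. The move changes $x_e$ by at most $\beta w^2/s=s/\Lambda\le s/4$. Its gain is therefore at least

$$\frac{\kappa\beta}{s}(x_e'-x_e^*)\ge\frac\beta4+\frac{\kappa\beta}{s}(z-x_e^*).$$

The last terms cancel in pairs for opposite crossings of the same interval. At most w/s of them remain, and each has |z| ≤ 2w. Their sum has magnitude at most $(\beta w/s^2)(|x_e^*|+2w)=(|x_e^*|/w+2)/\Lambda$. □

LEMMA 3.5.

$$\mathbb E\Big[D+\beta Q+\gamma^2F+\sum_{\text{draws}}|x_e^*|/w\Big]=O(n\lambda^3).$$

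PROOF. We bound $\langle p,y^*-y'\rangle$ from below for the remaining kinds of moves.

In a pull, $x_e^*=0$ and the tension does not pass zero. The quantity is $t|x_e'|\ge0$.

In step 3 it equals $\eta\langle g,y'-y^*\rangle$, to which we apply (1). The term $(f_e-f_e^*)x_e'$ can be negative only if $\sigma_ex_e'<0$. By (2), the edge is then doubtful and $|x_e'|\le\ell_e$. The quantity is thus at least B − ηZ, where

$$B=\eta\sum_{e\text{ doubtful}}c_e|x_e^*|\chi_e .$$

In step 5, by (3), it is

$$\frac{4\sigma_e}{w}(x_e^*-x_e')\ge\frac{4|x_e^*|}{w}-Y-\frac{16}\Lambda,\qquad\text{where } Y=\frac{8|x_e^*|\chi_e}{w}.$$

Put Y = 0 if no edge is drawn.

Each move counted by F gains a further γ²/2, and each spring comes from its own draw. Combining these bounds with Lemmas 3.3 and 3.4 gives

$$\frac D2+\frac{\beta Q}4+\frac{\gamma^2F}2+\sum_{\text{draws}}\frac{|x_e^*|}w\ \le\ \frac12+\frac{26K}\Lambda+\sum_{\text{advances}}(\eta Z+Y-B),\tag{5}$$

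where the last sum omits an advance that returns.

Condition on everything before step 4 of an advance. This determines whether the advance belongs to the sound part. An edge is drawn with probability ηZ/θ. Also, since $w\ge\Lambda\ell_e/2$, the conditional expectation of Y is at most

$$\sum_{e\text{ doubtful}}\frac{\eta c_e\ell_e}{\theta}\cdot\frac{16|x_e^*|\chi_e}{\Lambda\ell_e}=B .$$

There are at most T advances, so we may sum these relations. The right side of (5) has expectation at most $1/2+42\,\mathbb E[K]/\Lambda$. By Lemma 3.2 this is $O(n\lambda^3)+O(\mathbb E[D]/\lambda)$. The second term is absorbed by the left side. □

THEOREM 3.6. *With probability $1-O(\lambda^{-2})$, the algorithm returns within T operations an optimal y all of whose tight edges are free.*

PROOF. By Theorem 3.1, it suffices to bound the probability that the sound part ends without a return.

By Lemmas 3.2 and 3.5, its expected length is $O(n\lambda^{15})$. It therefore reaches length T with probability $O(\lambda^{-2})$. Some update fails with probability at most $Tn^{-4}\le n^{-2}$.

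Finally, suppose that a nonfree edge is selected. Then $\ell_e=\delta$, and (R1) gives $w\le4\lambda^6\delta\le n^{-5}$. This draw has $|x_e^*|/w\ge n^4$. By Lemma 3.5 and Markov's inequality, the probability of such a draw is $O(\lambda^3/n^3)$. □

## 4. Use of Mixing Networks

We now define records that satisfy (R1) and (R2) and can be recomputed from Õ(n) stored numbers.

For each scale $\ell<\ell_{\max}$ we keep an acyclic graph, the *mixing network* of that scale. Every vertex has a *current node* in it. Initially this node is an *origin*, which has no parents and is labeled with the vertex. When a link of scale ℓ is created on (u, v), we add a node for the link. Its two parents are the current nodes of u and v, and it becomes the current node of both. To *reset* v is to give it a new origin as its current node.

The *trail* of v is the random path that starts at the current node of v and repeatedly takes one of the two parents, with equal probability, until it reaches an origin. A trail ending at an origin labeled z yields an undirected walk from v to z along links of the trail. We cross a link exactly when the trail takes the parent contributed by the link's other end.

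LEMMA 4.1. *For every link, the sum over all v of the probability that the trail of v contains the link is at most 2.*

PROOF. The sum is 2 when the link is created. A later link replaces two summands by their average, and a reset replaces one summand by zero. □

Put h = λ². A trail is *short* if it has at most h links. It is *spoiled* if it is not short or contains a retired link. Let $\bar\mu_v$ be the distribution of the origin at which the trail of v ends. Let $\mu_v\le\bar\mu_v$ be the part of that distribution contributed by short trails.

**Sketches.** Assign independent standard Cauchy variables $\xi_o$ to the origins, and compute $\sum_o\mu_v(o)\xi_o$ for every v. The results of λ² independent repetitions form the *sketch* of v. Call u and v *close* if the median absolute difference between corresponding entries of their sketches is at most 1/2. At scale $\ell_{\max}$, all pairs are close by convention.

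Each difference is distributed as $\|\mu_u-\mu_v\|_1$ times a standard Cauchy variable ξ [12]. We have Pr(|ξ| ≤ 1/2) < 0.3 and Pr(|ξ| ≤ 2) > 0.7. By a Chernoff bound, except with probability $e^{-\Omega(\lambda^2)}$, the following holds for all pairs and all scales below $\ell_{\max}$:

$$\text{close}\ \Rightarrow\ \|\mu_u-\mu_v\|_1\le1,\qquad \text{not close}\ \Rightarrow\ \|\mu_u-\mu_v\|_1\ge1/4.\tag{6}$$

**Snapshots.** A *snapshot* is a copy of y, of the partition into clusters, and of freshly drawn sketches for all vertices and scales. Every vertex is assigned to one snapshot. The record of e = (u, v) is read from the later of the snapshots of u and v. The value $\tilde x_e$ is the tension of e in that snapshot, and $\ell_e$ is the smallest scale at which u and v are close in it.

A trail of v is *stale* if it is short and contains a link adjusted since the snapshot of v was taken. A vertex v is *due* if it has no snapshot or if one of the following holds:

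(i) One of its current nodes has changed since its snapshot.

(ii) Since its snapshot, it has been in the smaller of two clusters joined by a contraction, with ties broken arbitrarily.

(iii) At some scale, its trail is stale with probability greater than 1/20.

The update is given in Figure 2. It *fails* if its new sketches violate (6). The sketches use fresh randomness, so the bound on the failure probability holds whatever the past.

---

***Update.***

1. At every scale, reset each vertex whose trail is spoiled with probability greater than 1/20.
2. Let U be the set of due vertices. If U is empty, stop. Otherwise take a new snapshot and give it *weight* |U|.
3. While the latest older snapshot not yet absorbed has at most twice the weight of the new one, *absorb* it: add its weight to that of the new snapshot and add its vertices to U.
4. Assign the vertices of U to the new snapshot, and discard the absorbed snapshots.

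FIG. 2. Updating the records.

---

After an update no vertex is due, and every trail is spoiled with probability at most 1/20. By (ii), an edge is then external exactly when it is external in the snapshot that supplies its record.

LEMMA 4.2. *Condition* (R1) *holds until the first failure.*

PROOF. Each operation moves y by at most A in Euclidean norm. No tension changes by more than $2TA\le\ell_{\max}/4$ in the whole execution, and $\sqrt{R_e}\le2A$. This settles the case $\ell_e=\ell_{\max}$.

Otherwise let e = (u, v), and work at scale $\ell=\ell_e$. By (i), the trail distributions of u and v have not changed since the snapshot that supplies the record. By (6),

$$\sum_o\min(\mu_u(o),\mu_v(o))\ge\tfrac12\big(\tfrac{19}{20}+\tfrac{19}{20}-1\big)=\tfrac9{20}.$$

Removing the spoiled and stale trails of both vertices lowers this sum by at most 4/20. Some origin is therefore reached from both u and v by trails that are neither spoiled nor stale.

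These trails give a walk from u to v along at most 2h active links of scale ℓ. Each of these links existed when the snapshot was taken and has kept its mark since then. No adjustment was applicable at that time, and none is applicable now. The tension of each link thus differs from its value in the snapshot by less than 2εℓ. Summing along the walk gives $|x_e-\tilde x_e|\le4h\varepsilon\ell\le\ell/4$. The triangle inequality along the same walk gives $\sqrt{R_e}\le2h\Lambda\ell=2\lambda^4\ell$. □

LEMMA 4.3. *If J links have been created and D springs retired, there have been at most 40(J/h + D) resets. Condition* (R2) *holds until the first failure.*

PROOF. Give a trail a penalty of 1/h for each link on it and a further penalty of 1 for each retired link on it. Let Ψ be the sum of the expected penalties over all vertices and scales. Creating a link raises Ψ by 2/h. Retiring one raises Ψ by at most 2, by Lemma 4.1. A spoiled trail has penalty at least 1, so a reset lowers Ψ by at least 1/20. Since Ψ starts at zero and stays nonnegative, the first claim follows.

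Let Φ be the sum of the entropies of the distributions $\bar\mu_v$ over all vertices and scales. There are polynomially many origins, so each entropy is O(λ). Thus Φ starts at zero, is always O(nλ²), and loses O(λ) in a reset.

Suppose a link is created on e = (u, v). Its scale is $\ell_e/2$. At that scale, u and v were not close in the snapshot supplying the record, and their distributions have not changed since. By (6),

$$\|\bar\mu_u-\bar\mu_v\|_1\ge\tfrac14-\tfrac2{20}=\tfrac3{20}.$$

The link replaces both distributions by their average ν. By Pinsker's inequality, Φ rises by

$$\mathrm{KL}(\bar\mu_u\,\|\,\nu)+\mathrm{KL}(\bar\mu_v\,\|\,\nu)\ge\tfrac14\big(\tfrac3{20}\big)^2 .$$

Hence $J=O(n\lambda^2)+O(\lambda)(J/h+D)$. Since h = λ², the multiple of J on the right is absorbed by the left side. □

LEMMA 4.4. *In every execution, O(λ) snapshots exist at any time, and vertices are assigned to snapshots O(λT) times in all.*

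PROOF. We first count the occasions on which a vertex is due. There are n at the start. Case (i) arises at most twice per link and once per reset, for O(T) in all. Case (ii) arises at most $\log_2 n$ times per vertex.

For case (iii), let each adjustment pay every vertex the probability that its trail contains the adjusted spring. By Lemma 4.1 the payments total at most 2T. A vertex that is due by (iii) but not by (i) has received more than 1/20 since its last assignment. There are at most 40T such occasions.

The total weight of the snapshots is thus O(T). After an update, each snapshot has more than twice the weight of its successor, so there are O(λ) of them. A snapshot never has more vertices than its weight. When a unit of weight is absorbed, it passes to a snapshot at least 3/2 times as heavy. Each unit therefore accounts for O(λ) assignments. □

## 5. Sequential and Parallel Implementation

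Call a computation *light* if it takes Õ(n) work, Õ(n) space, and polylogarithmic parallel time. A *scan* reads the edges incident to one vertex. We show that an execution consists of Õ(n) scans and light computations.

**Mixing networks.** By Lemma 4.3, the networks have O(T) nodes in all. Given values at the origins, start with zero at the link nodes. Then, h times, replace the value at every link node simultaneously by the average over its parents. The result at a node is the expected origin value, with long trails contributing zero. This computes the sketches. Giving the origins value 1 and holding specified links at zero computes the probability that a trail is short and avoids those links. This yields the probabilities of spoiled trails and, with one pass per snapshot, of stale trails. All of this is light, and the snapshots occupy Õ(n) words.

**The quantities g and Z.** We store g and, for each vertex u, the sum $Z_u$ of $c_e\ell_e$ over the doubtful edges leaving u. Whether an edge is external is read from the snapshot that supplies its record. The first update computes these quantities by n scans.

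Later updates reassign vertices one at a time. To reassign v, we scan it, compute the old and new record of each of its at most 2n edges, and add the differences to g and to the sums $Z_u$. This is light. To draw an edge, we choose a vertex u with probability $\eta Z_u/\theta$, scan it, and choose one of its outgoing doubtful edges in proportion to $c_e\ell_e$. By Lemma 4.4, there are O(λT) scans in all.

**Moves.** We use the following result.

THEOREM 5.1 (Peng and Spielman [18, Theorem 1.2]). *Let M be a symmetric, positive definite, diagonally dominant matrix of order at most n, with nonpositive off-diagonal entries, k nonzero entries, and condition number $n^{O(1)}$. Given p and $\tau\in(0,1/2]$, a randomized algorithm finds, with probability at least 1/2, a vector z such that $\|z-M^{-1}p\|_M\le\tau\|M^{-1}p\|_M$. It takes Õ((k + n) log(1/τ)) work and Õ(log(1/τ)) parallel time.*

In the basis of cluster indicator vectors, the restriction of L to W is such a matrix. It has O(T) nonzero entries, and its eigenvalues lie between $n^{-O(1)}$ and $n^{O(1)}$. The right-hand side consists of the cluster sums of p. We divide these by their largest magnitude and round them to O(λ) bits before calling the solver. We test the residual and repeat if necessary, giving up after λ² attempts. The probability of ever giving up for this reason is $2^{-\Omega(\lambda^2)}$. The same method computes $R_e$ and $\|g\|_*$.

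**Precision.** Sections 3 and 4 assumed exact values. For any constant C, the solver lets us compute each move with error at most $n^{-C}$ in the norm $\|\cdot\|_L$, as a vector in W on a fixed grid of O(λ)-bit numbers. We compute norms and square roots to relative error $n^{-C}$. In the last pull on an edge, we remove the remaining tension by shifting one of the two clusters, so that contracted edges are exactly tight. The tests in step 2 of an advance are exact, since they use only Z and the cluster sums of g.

In Section 3 these errors are multiplied only by polynomially bounded quantities, such as $\|y^*-y\|_L$, $\|p\|_*$, and $1/(\varepsilon\delta)$. For large C they add O(1) to (5) and affect only constant factors elsewhere. We round the probabilities of a draw down to O(λ) bits. This cannot increase the expectation of Y, and it lowers the total probability of a draw by at most $n^{-4}$, so the expected counts change by O(1) at most.

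Finally, O(λ)-bit numbers approximate all the Cauchy variables of a snapshot to within 1/n, except with probability $n^{-5}$. The constant margins in the proof of (6) absorb this error.

Capacities enter the stored numbers only through sums with O(λ)-bit coefficients and quotients of such sums. We have proved the following.

THEOREM 5.2. *The algorithm of Theorem 3.6 can be implemented with Õ(n) words of working space and Õ(n) scans. It takes Õ(n²) time on one processor and Õ(n) time on n processors.*

These resource bounds hold for every execution, successful or not.

## 6. From Prices to a Flow

Optimal prices determine the flow on every edge that is not tight. If the tight edges form a forest, conservation determines the rest. Independent random costs would produce a forest, but we have no room to store them. We use the method of [9] instead, which removes short cycles in stages. Cycles in this section ignore edge directions.

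LEMMA 6.1 [9]. *Let k ≥ 2 be even. An n-vertex graph with no cycle of length at most k has at most n⁴ cycles of length at most 2k.*

PROOF. Two vertices are joined by at most one path of length at most k/2. A cycle of length at most 2k can be cut into four such paths, so it is determined by four vertices. □

Number the edges by distinct integers $i(e)\in[0,n^2]$ that can be computed from their ends, reserving 0 for the added sink-to-source edge. Find a prime P between $n^8$ and $2n^8$ by random search.

A *trial* consists of stages 0, 1, …, λ. Stage 0 runs the algorithm on the given problem. After each stage, we fix the flow on every nontight edge at the bound dictated by its tension, add its contribution to d, and remove the edge from the problem. Stage j ≥ 1 chooses a uniformly random residue $\zeta_j$ modulo P and runs the algorithm on the remaining edges with costs

$$a_e=\zeta_j^{\,i(e)}\bmod P .$$

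We store only d, the residues, and the prices returned by the stages. During a scan, these determine in polylogarithmic time whether an edge remains, its current cost, and its flow if it has been fixed. Updating d takes n scans per stage.

After the last stage, we check that the remaining edges form a forest, stopping if we find n of them. We compute their flows by removing leaves one at a time, and we check the capacity and conservation constraints. The trial *succeeds* if all stages return and all checks pass.

THEOREM 6.2. *Let a directed n-vertex network with no loops or parallel edges and with positive real capacities be given by read-only incidence lists. A randomized algorithm computes a maximum flow using Õ(n) words of working space. Its output is always correct. In expectation and with high probability, it takes Õ(n²) time on one processor, or Õ(n) time on n processors. The same holds for minimum-cost circulation with integer costs of magnitude $n^{O(1)}$.*

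PROOF. A successful trial produces a flow that conforms to the prices of stage 0, and such a flow is optimal. It can be written to the output by n further scans. By Theorem 5.2, a trial obeys the stated resource bounds. It remains to show that a trial succeeds with probability at least 1/2, since we can then repeat trials in the same space.

Suppose that the stages before stage j have the outcome described in Theorem 3.6. The flows of stage j then correspond exactly to the optimal flows of stage j − 1. In particular, stage j is feasible. Writing $E_j$ for the set of free edges of stage j, we also have $E_j\subseteq E_{j-1}$. By Lemma 2.1, the edges of $E_j$ are tight for a common price vector. Every cycle in $E_j$ therefore has signed cost zero in stage j.

We claim that, for j ≥ 1, the set $E_j$ has no cycle of length at most $2^j$, except with probability $n^{-2}$ per stage. The set $E_{j-1}$ is determined before $\zeta_j$ is chosen, and it has at most n⁴ cycles of length at most $2^j$. For j = 1 this follows by counting pairs of edges, and for j > 1 it follows from induction and Lemma 6.1. Modulo P, the signed cost of each such cycle is a nonzero polynomial in $\zeta_j$ of degree at most n². The probability that any of these costs vanishes is at most $n^4\cdot n^2/P\le n^{-2}$. This proves the claim.

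Thus, with probability 1 − O(1/λ), every stage has the outcome of Theorem 3.6 and $E_\lambda$ is a forest. The edges remaining after the last stage lie in $E_\lambda$. They admit a flow, and on a forest conservation determines that flow uniquely. Hence the checks pass. □

COROLLARY 6.3. *If the edges of such a network are given as a stream in arbitrary order, a maximum flow can be computed with Õ(n) words and, with high probability, Õ(n) passes. The flow on each edge is reported during the last pass.*

PROOF. The algorithm reads its input only by scans, and one pass simulates one scan. □

## 7. Remarks

A polynomial improvement in any one of the three bounds, as a function of n, faces an obstacle.

- The sequential time is within a polylogarithmic factor of the size of a dense input.
- Strongly polynomial parallel time $n^{1-\Omega(1)}$ with polynomial work would give a polynomial parallel speedup for the circuit value problem, and none is known; see [13].
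- Polynomial time with $n^{1-\Omega(1)}$ bits of working space, even for unit capacities, would give the same bounds for directed reachability. That would be a polynomial improvement on the classical space bound of [2].

The dependence on m is less settled. Every operation solves a linear system on all the clusters, so we spend about n² time even on sparse networks. We do not know whether time Õ(m) is possible in Õ(n) space.

Randomization enters through the draws, the sketches, the solver, and the costs of Section 6. The draws appear hardest to remove, since they let one spring stand in for many edges of small capacity.
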